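# E-MEN: Guaranteed Constrained Inverse Reinforcement Learning for Every Reward Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy Inverse Reinforcement Learning (IRL) has an intractable partition function when trajectories must satisfy combinatorial constraints. Ding and Xue (2022) proposed training this model with an NP oracle, but their analysis requires linear rewards. We show that an NP oracle suffices for every efficiently computable reward class, deep networks included.

For a class with $b$ parameter bits, our polynomial-time algorithm E-MEN learns from $m$ demonstrations to squared Hellinger error $\tilde O(b/m)$, plus a constant times the approximation error. It samples only $\tilde O(m+b)$ trajectories from the constrained model. The numbers of demonstrations and of sampled trajectories are both optimal up to an additive logarithm in $b$.

A variant matches the global optimum of the nonconvex likelihood to within $\tilde O(nb/m)$, where $n$ bits encode a trajectory. An extension lets every demonstration have its own constraints. The learned reward is an ensemble. Unless the polynomial hierarchy collapses, it cannot be required to lie in the class, and the likelihood rate is nearly the best possible with an NP oracle.

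## 1 INTRODUCTION

Inverse Reinforcement Learning explains demonstrated behavior by a reward function. In the maximum entropy model (Ziebart et al., 2008), the probability of a trajectory grows exponentially with its reward. Many applications also impose hard constraints on whole trajectories, such as a required order of visits. Dynamic programming then no longer computes the partition function efficiently.

Ding and Xue (2022) address this with X-MEN, which estimates likelihood gradients from trajectories produced by hashing and NP queries. Their aim is a learner that always respects the constraints and provably reaches the global optimum. Their argument uses convexity, so it is limited to rewards that are linear in fixed features. Practical systems use neural rewards (Wulfmeier et al., 2015; Finn et al., 2016), which Ding and Xue leave for future work.

One might hope that the NP oracle could search over the network's weights as well. However, a good parameter must reward the demonstrations *and* must not reward a large set of other feasible trajectories. This alternates two quantifiers, and finding such a parameter is hard for the second level of the polynomial hierarchy (Theorem 5).

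We propose **E**nsemble **M**aximum **EN**tropy IRL (E-MEN), which avoids this obstacle by never selecting a parameter. It keeps weights on all candidate rewards and lets them vote on each trajectory. E-MEN ***learns any reward class at the minimax rate, up to an additive logarithm, using a constant number of sampled trajectories per demonstration***. It needs no convexity, identifiability or coverage assumption, and it estimates no partition function.

Our contributions are the following.

- E-MEN has a Hellinger guarantee and a global likelihood guarantee for arbitrary rewards and constraints, even when the model is misspecified (Theorem 2).
- An extension attains the rate $O(b/m)$ when each demonstration comes from a different task, and it generalizes to unseen tasks (Theorem 3).
- Lower bounds show that the numbers of demonstrations and sampled trajectories, the use of a reward outside the class, and the extra factor in the likelihood rate are essentially unavoidable (Theorems 4 and 5).

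The proofs do not use the sequential structure of trajectories. They apply to every discrete energy-based model whose energy is efficiently computable.

## 2 INVERSE REINFORCEMENT LEARNING

### 2.1 Maximum Entropy IRL with Combinatorial Constraints

An *environment* is a Boolean circuit with $n\ge1$ input bits. The input lists the agent's actions and the random bits that drive the transitions. The circuit outputs the resulting trajectory, or rejects if a constraint is violated.

Let $\mu(\tau)$ be the number of inputs that produce $\tau$. If each action sequence has one encoding, then $\mu(\tau)\propto D(\tau)I_C(\tau)$ in the notation of Ding and Xue, where $D$ is the transition probability and $I_C$ is the constraint indicator. We never need to evaluate $\mu$. The feasible set $X=\{\tau:\mu(\tau)>0\}$ is assumed nonempty, and

$$\mu\ge1\text{ on }X,\qquad \sum_{\tau}\mu(\tau)\le2^n. \tag{1}$$

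A reward $R:X\to[-\infty,\infty)$ that is not identically $-\infty$ defines

$$Z_R=\sum_\tau\mu(\tau)e^{R(\tau)},\qquad P_R(\tau)=\frac{\mu(\tau)e^{R(\tau)}}{Z_R}.$$

Every trajectory drawn from any $P_R$ satisfies the constraints. The learner receives $m$ independent demonstrations from an arbitrary distribution $p$ on $X$.

### 2.2 IRL with General Reward Classes

A *reward class* is a family $\{R_\theta:\theta\in\{0,1\}^b\}$, with $b\ge1$. It is given by a polynomial-time program that either reports $R_\theta(\tau)=-\infty$ or computes $R_\theta(\tau)$ to a requested precision. A neural network with finite-precision weights is an example. The value $-\infty$ lets the class express further, unknown constraints.

Write $Z_\theta$ and $P_\theta$ for $Z_{R_\theta}$ and $P_{R_\theta}$. Minima over $\theta$ range over parameters with $Z_\theta>0$, and we assume there is one. The learner knows an integer $B\ge1$ with $|\ln Z_\theta|\le B$ for all of them. Any integer above $n$ plus the largest finite $|R_\theta(\tau)|$ works, and only $\ln B$ enters our bounds.

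We use two losses:

$$H^2(p,q)=\sum_\tau\Big(\sqrt{p(\tau)}-\sqrt{q(\tau)}\Big)^2,\qquad L(R)=\mathbb E_{\tau\sim p}[-\ln P_R(\tau)].$$

The squared Hellinger distance $H^2$ is also applied to unnormalized nonnegative functions. Let $OPT=\min_\theta L(R_\theta)$. An instance is *well specified* if $p=P_\theta$ for some $\theta$.

## 3 ENSEMBLE MAXIMUM ENTROPY IRL

Our computational tool is an exact counterpart of the XOR-sampling method (Ermon et al., 2013) used by X-MEN.

**Theorem 1** (Bellare, Goldreich and Petrank, 2000). *Given a satisfiable Boolean circuit, a randomized algorithm with an NP oracle outputs an exactly uniform satisfying assignment in expected polynomial time.*

Weighted sampling reduces to this (Appendix A.4). Add a dummy symbol $\bot$ with $\mu(\bot)=1$. A *trajectory draw* is one sample from $X\cup\{\bot\}$ with probability proportional to $\mu$ times a nonnegative weight function chosen by the learner. E-MEN accesses the environment only through such draws.

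Set

$$A=n+\lceil\ln m\rceil,\qquad \gamma=\frac1{80Am},\qquad M=\big\lceil2\gamma^{-2}\ln(2^{n+2}/\gamma)\big\rceil .$$

A *hypothesis* consists of a parameter $\theta$ and a guess $c\in\{-B,-B+\frac1m,\dots,B\}$ of $\ln Z_\theta$. It defines the clipped reward

$$\rho(\tau)=\min\{0,\max\{-A,\ R_\theta(\tau)-c\}\}.$$

The logarithm of the number of hypotheses is

$$d=b\ln2+\ln(2Bm+1).$$

The algorithm takes one of two *scores*, depending on the desired loss:

$$\phi_H(u)=\tfrac14\tanh(u/2),\qquad \phi_L(u)=e^{u/(4A)}-1.$$

On $[-A,A]$, both are increasing and 1-Lipschitz, vanish at zero, and have absolute value at most $1/2$.

> **Algorithm 1: E-MEN with score $\phi$**
>
> Give every hypothesis weight $W_1(\rho)=1$. For $k=1,2,\dots$, until $m$ demonstrations have been used:
>
> 1. Draw $\rho_1,\dots,\rho_M$ independently from the distribution $w_k\propto W_k$.
> 2. Define the *vote* $R_k:X\to[-A,0]$ so that, for every $\tau$,
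> $$\Big|\frac1M\sum_{i=1}^M\phi\big(\rho_i(\tau)-R_k(\tau)\big)\Big|\le\frac\gamma4. \tag{2}$$
> 3. Make one trajectory draw, with weight $e^{R_k}$ on $X$ and weight $1$ on $\bot$.
> 4. If the result is $\bot$, let $\tau_k$ be the next demonstration and set $\sigma_k=+1$. Otherwise let $\tau_k$ be the drawn trajectory and set $\sigma_k=-1$.
> 5. Set $W_{k+1}(\rho)=W_k(\rho)\big[1+\sigma_k\,\phi\big(\rho(\tau_k)-R_k(\tau_k)\big)\big]$.
>
> Return $\hat R=R_k$, where $k$ is uniform among the $m$ iterations with $\sigma_k=+1$.

The weights are stored implicitly through the triples $(\sigma_k,\tau_k,R_k(\tau_k))$, and each vote is a polynomial-size circuit. Appendix A.4 gives these details and adds a polynomial cap on the number of iterations.

### 3.1 Convergence to the Global Optimum

**Theorem 2** (main). *For every environment, reward class and demonstrator $p$, E-MEN runs in expected polynomial time with an NP oracle. The following bounds hold with a universal constant $C$.*

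*(a) With score $\phi_H$, it makes at most $C(m+d)$ trajectory draws in expectation, and*

$$\mathbb E\,H^2(p,P_{\hat R})\le C\Big(\min_\theta H^2(p,P_\theta)+\frac dm\Big).$$

*(b) With score $\phi_L$,*

$$\mathbb E\,L(\hat R)-OPT\le C\,\frac{Ad}{m}.$$

*The expected number of trajectory draws is at most $CA(m+d)$, and at most $C(m+Ad)$ on well-specified instances.*

On a well-specified instance, squared Hellinger error $\varepsilon$ therefore costs $O((b+\ln(B/\varepsilon))/\varepsilon)$ demonstrations and the same order of trajectory draws. The horizon and the reward scale enter only through $\ln B$.

The difficulty is that exponentially many wrong hypotheses may all fit the demonstrations, while each also rewards its own large region of $X$. A sample from one such hypothesis, or from their mixture, refutes only one of them. The vote suppresses these regions.

Three facts then prove the theorem.

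- By (2), the total weight barely grows, whichever trajectory is observed and whichever sign it has.
- The dummy symbol makes demonstrations and sampled trajectories arrive in the ratio $1:Z_{R_k}$, although $Z_{R_k}$ is unknown. The update thus compares $p$ with the *unnormalized* measure $\mu e^{R_k}$, and corrects errors of scale and shape together.
- Under this comparison, a good hypothesis gains log-weight in proportion to the current error. Its weight cannot exceed the total, so the accumulated error is small.

### 3.2 Constraints That Change between Demonstrations

Now let each demonstration belong to a task $z$, with its own $n$-bit environment $\mu_z$ and demonstrator $p_z$. Rewards $R_\theta(z,\tau)$ define distributions $P_{\theta,z}$. The data are $m$ independent pairs $(z_i,y_i)$, where $z_i$ comes from an unknown distribution and $y_i\sim p_{z_i}$.

The partition function now depends on $z$, so a single number cannot guess it. We instead compare pairs of trajectories, which cancels it, and replace the vote by self-play.

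> **Algorithm 2: Multi-task E-MEN**
>
> $\mathrm{Play}(z,w)$: Set $J=2nm^2$ and $S_1\equiv0$. For $j=1,\dots,J$:
>
> 1. Independently draw $\theta_j\sim w$ and $\tau_j\sim q_j$, where $q_j\propto\mu_ze^{S_j}$.
> 2. With $r_{j,\theta}=e^{R_\theta(z,\cdot)-S_j}$ and the convention $0/0=0$, define
> $$f_j(\theta,\tau)=\frac{r_{j,\theta}(\tau)-r_{j,\theta}(\tau_j)}{r_{j,\theta}(\tau)+r_{j,\theta}(\tau_j)}.$$
> 3. Set $S_{j+1}=S_j+f_j(\theta_j,\cdot)/m$.
>
> *Training.* Start with $W_1\equiv1$ on $\{0,1\}^b$. For $i=1,\dots,m$, run $\mathrm{Play}(z_i,w_i)$ with $w_i\propto W_i$, and set
> $$W_{i+1}(\theta)=W_i(\theta)\Big[1+\frac1{4J}\sum_jf_j(\theta,y_i)\Big].$$
>
> *Generation.* On a new task $z$, choose $i\le m$ and $j\le J$ uniformly, run $\mathrm{Play}(z,w_i)$, and output $\tau_j$.

**Theorem 3.** *Training and generation take expected polynomial time with an NP oracle. The generated trajectory always satisfies the constraints of the new task, and its law $\hat P_z$ obeys*

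$$\mathbb E\,H^2(p_z,\hat P_z)\le162\min_\theta\mathbb E_z H^2(p_z,P_{\theta,z})+\frac{40\,b}{m}.$$

*Here $z$ is a fresh task from the same distribution, and the minimum is over $\theta$ for which $P_{\theta,z}$ is defined almost surely.*

This bound has no logarithmic term. The cost is $J$ trajectory draws per task.

### 3.3 Optimality of the Guarantees

The first lower bound is unconditional.

**Theorem 4.** *For all integers $b,Q\ge1$, there is a class of $2^b$ rewards such that each learner below has $\mathbb E H^2(p,P_{\hat R})=\Omega(\min\{1,b/Q\})$ on some well-specified instance. The output $\hat R$ may be any reward.*

*(a) A learner that uses $Q$ demonstrations, even if it knows $\mu$.*

*(b) A learner that accesses the environment only through trajectory draws, and makes at most $Q$ of them in expectation, even if it knows $p$.*

The second lower bound applies to learners that may inspect the environment circuit.

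**Theorem 5.** *Unless the polynomial hierarchy collapses to its third level, no randomized polynomial-time learner with an NP oracle achieves either of the following on all well-specified instances.*

*(a) With probability $2/3$, it outputs a parameter $\theta$ with $H^2(p,P_\theta)\le1/2$. This holds even if $\mu$ takes only the values $0$ and $1$.*

*(b) For all large $\ell$, it outputs a reward circuit $\hat R$ with*

$$\mathbb E\,L(\hat R)-OPT\le\frac{nb}{64\,\ell\,m}.$$

*Here $b=k\ell$, and $k,m,n$ are any fixed positive integer-valued polynomials in $\ell$ with $k\le m$ and with $n\ge5\ell$ even.*

Taking $k$ to be a large power of $\ell$ rules out the rate $(nb)^{1-\kappa}/m$ for every $\kappa>0$. With unlimited computation, Bayesian averaging attains $O(b/m)$ (Yang and Barron, 1999). Hence an NP oracle achieves the information-theoretic rate in Hellinger distance but loses a factor of almost $n$ in likelihood.

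Part (b) of each theorem uses environments whose weights $\mu(\tau)$ the learner cannot directly evaluate. Theorem 2 covers such environments.

## 4 RELATED WORK

The problem and the use of NP oracles for it come from Ding and Xue (2022). We do not rely on their convergence theorem. Its proof bounds the expected positive part of a stochastic gradient by a multiple of the positive part of the true gradient, which a noisy estimator cannot generally satisfy at an optimum. Among statistical results, Schlaginhaufen and Kamgarpour (2026) obtain $O(1/m)$ rates for linear rewards, and Zhou et al. (2026) obtain fast rates for regularized adversarial imitation. Foster, Block and Misra (2024) treat general policy classes through maximum likelihood, which needs normalized probabilities. To our knowledge, no earlier method attains the minimax rate for arbitrary unnormalized classes in polynomial time with an NP oracle, or with a constant number of model samples per observation.

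Treating the normalizer as a parameter comes from noise-contrastive estimation (Gutmann and Hyvärinen, 2012) and the Poisson transform (Barthelmé and Chopin, 2015). Ma and Collins (2018) cancel task-dependent normalizers by ranking, and Xu (2022) uses the current model as the noise distribution. Ryu, Shah and Wornell (2025) prove finite-sample rates for bounded exponential families. Bounded functions of likelihood ratios underlie $\rho$-estimation (Baraud, Birgé and Sart, 2017) and the robust test of Suresh (2021). Lemma 3 below is a version of their inequalities. Our weight update has the form of Prod (Cesa-Bianchi, Mansour and Stoltz, 2007). Choosing a prediction that stops the total weight from growing is defensive forecasting (Vovk, Takemura and Shafer, 2005), and the inner loop of Algorithm 2 uses the Hedge analysis (Freund and Schapire, 1997).

The closest precedents are in computational learning theory. Bshouty et al. (1996) learn circuits from equivalence queries by taking majorities of hypotheses sampled with an NP oracle. De, Diakonikolas and Servedio (2012) combine online learning, counting and sampling to learn uniform distributions over satisfying assignments with polynomially many samples. They also prove cryptographic hardness without an oracle. Boosting constructions (Trevisan, Tulsiani and Vadhan, 2009) build distributions from distinguishers, at a cost that grows with the entropy deficit. Hanneke et al. (2018) separate proper from improper generative learning with a validity oracle, for normalized models and bounded losses. Theorem 5(a) is a computational analogue of their obstruction. Theorem 5(b) uses an advice argument in the style of Ko (1983). Blanc et al. (2025) derive other computational-statistical tradeoffs from worst-case assumptions.

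## 5 CONCLUSION

An NP oracle suffices to learn constrained maximum entropy models with arbitrary efficiently computable rewards. E-MEN does so with essentially optimal numbers of demonstrations and sampled trajectories, and it has a nearly optimal likelihood guarantee among NP-oracle learners.

The results are theoretical, and we report no experiments. The ensembles have $O(A^3m^2)$ members. Drawing them takes polynomially many NP queries about the reward program, which are separate from the trajectory draws. Like X-MEN, we use the trajectory-level model. Its samples are executable plans under deterministic dynamics, but we make no claim about maximum causal entropy policies under stochastic dynamics. Smaller ensembles and a causal version are natural next problems.

# Appendix

## A Proof of Theorem 2

We first analyze Algorithm 1 without an iteration cap. Let $K$ be its number of iterations, which is also its number of trajectory draws. Write $Z_k=Z_{R_k}$, $\hat q=\mu e^{\hat R}$ and $\hat Z=Z_{\hat R}$. Since $R_k\le0$, (1) gives $Z_k\le2^n$. Hence $\mathbb EK\le m(1+2^n)<\infty$.

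### A.1 Three Lemmas

**Lemma 1.** *For each $\theta$ with $Z_\theta>0$, there is a hypothesis $\rho$ such that $g=\mu e^\rho$ satisfies*

$$g\ge P_\theta,\qquad \sum g\le1+3/m,\qquad H^2(g,P_\theta)\le3/m.$$

*Proof.* Put $\rho^*=R_\theta-\ln Z_\theta$. Since $\mu\ge1$ and $\mu e^{\rho^*}=P_\theta\le1$, we have $\rho^*\le0$ on $X$. Choose the largest grid point $c\le\ln Z_\theta$. The resulting hypothesis satisfies

$$e^{\rho^*}\le e^\rho\le e^{1/m}e^{\rho^*}+e^{-A}.$$

Thus $g\ge P_\theta$ and $\sum g\le e^{1/m}+2^ne^{-A}\le1+3/m$. Finally, $H^2(g,P_\theta)\le\sum|g-P_\theta|\le3/m$. ∎

For a hypothesis $\rho$ and a vote $R$, put $u=\rho-R$ and $q=\mu e^R$. Note that $|u|\le A$. Define the *gain*

$$G(\rho,R)=\sum p\ln(1+\phi(u))+\sum q\ln(1-\phi(u)).$$

**Lemma 2.** *We have $\mathbb EK=m\,\mathbb E(1+\hat Z)$, and every hypothesis $\rho$ satisfies*

$$\mathbb E\,G(\rho,\hat R)\le\frac dm+\gamma\,\mathbb E(1+\hat Z). \tag{3}$$

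*Proof.* Let

$$e_k=\max_{\tau\in X}\big|\mathbb E_{\rho'\sim w_k}\phi(\rho'(\tau)-R_k(\tau))\big|.$$

Condition on the history before iteration $k$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function of $M$ independent samples has uniform error above $s$ with probability at most $2e^{-2Ms^2}$. Apply it to $\rho_1(\tau),\dots,\rho_M(\tau)$ with $s=\gamma/2$, for each of the at most $2^n$ trajectories. By the choice of $M$, all these errors are at most $\gamma/2$, except with probability $\gamma/2$.

The score is monotone with total variation at most one on $[-A,A]$. On the good event, integration by parts therefore shows that the empirical and true means of $\phi(\rho'(\tau)-r)$ differ by at most $\gamma/2$, simultaneously for all $\tau$ and all $r\in[-A,0]$. With (2), this gives $e_k\le3\gamma/4$. Since always $e_k\le1/2$, the conditional expectation of $e_k$ is at most $\gamma$.

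Iteration $k$ multiplies the total weight by at most $1+e_k$. The total starts at $e^d$, and all weights are positive. So

$$\sum_{k\le K}\ln\big[1+\sigma_k\phi(\rho(\tau_k)-R_k(\tau_k))\big]=\ln W_{K+1}(\rho)\le d+\sum_{k\le K}e_k.$$

Given the history and $R_k$, the pair $(\sigma_k,\tau_k)$ equals $(+1,\tau)$ with probability $p(\tau)/(1+Z_k)$. It equals $(-1,\tau)$ with probability $\mu(\tau)e^{R_k(\tau)}/(1+Z_k)$. The event $k\le K$ is determined before iteration $k$, the summands are bounded, and $\mathbb EK<\infty$. Taking expectations gives

$$\mathbb E\sum_{k\le K}\frac{G(\rho,R_k)}{1+Z_k}\le d+\gamma\,\mathbb EK.$$

For any bounded function $F$ of the vote,

$$\mathbb E\sum_{k\le K}\frac{F(R_k)}{1+Z_k}=\mathbb E\sum_{k\le K}\mathbf 1[\sigma_k=1]\,F(R_k)=m\,\mathbb EF(\hat R).$$

Apply this with $F(R)=1+Z_R$ and with $F(R)=G(\rho,R)$. ∎

**Lemma 3.** *Let $g,g',q,q'$ be nonnegative functions on a finite set, and let $t=(g-q)/(g+q)$, with $0/0=0$. Then*

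$$\sum g'\ln(1+t/4)+\sum q'\ln(1-t/4)\ge\tfrac1{10}H^2(g,q)-4H^2(g,g')-4H^2(q,q').$$

*Proof.* We argue pointwise. Let $\delta(x,y)=(x-y)^2/(x+y)$, so that

$$(\sqrt x-\sqrt y)^2\le\delta(x,y)\le2(\sqrt x-\sqrt y)^2. \tag{4}$$

We have $\delta(g,q)=(g-q)t=(g+q)t^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$,

$$g\ln(1+t/4)+q\ln(1-t/4)\ge\tfrac3{16}\delta(g,q).$$

Next, $\delta(g,g')=g+g'-4gg'/(g+g')$ gives $g+g'\le4g+\delta(g,g')$. By the arithmetic-geometric mean inequality and $|t|\le1$,

$$|g-g'||t|\le\tfrac1{16}(g+g')t^2+4\delta(g,g')\le\tfrac14gt^2+5\delta(g,g').$$

The same holds for $q,q'$. Because $|\ln(1\pm t/4)|\le|t|/3$, replacing the coefficients $g,q$ by $g',q'$ loses at most

$$\tfrac1{12}\delta(g,q)+\tfrac53\big(\delta(g,g')+\delta(q,q')\big).$$

Now use $\frac3{16}-\frac1{12}\ge\frac1{10}$, apply (4), and sum. ∎

### A.2 The Hellinger Bound

Fix $\theta$, and take $\rho,g$ from Lemma 1. Since $u=\ln(g/q)$, we have $\phi_H(u)=\frac14\cdot\frac{g-q}{g+q}$. Apply Lemma 3 with $g'=p$ and $q'=q$, and use $H^2(p,q)\le2H^2(p,g)+2H^2(g,q)$. This gives

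$$G(\rho,R)\ge\tfrac1{20}H^2(p,q)-4.1\,H^2(p,g).$$

The triangle inequality gives $\sqrt{\hat Z}\le1+H(p,\hat q)$, so

$$1+\hat Z\le3+2H^2(p,\hat q). \tag{5}$$

Substitute both bounds into (3). Since $\gamma\le1/(80m)$,

$$\tfrac1{40}\mathbb EH^2(p,\hat q)\le4.1\,H^2(p,g)+\frac{d+1}m.$$

Lemma 1 gives $H^2(p,g)\le2H^2(p,P_\theta)+6/m$. Therefore

$$\mathbb EH^2(p,\hat q)\le328\,H^2(p,P_\theta)+\frac{40(d+26)}m. \tag{6}$$

To normalize $\hat q$, put $\alpha=\sum\sqrt{pP_{\hat R}}\in[0,1]$. Then

$$H^2(p,\hat q)=1+\hat Z-2\alpha\sqrt{\hat Z}\ge1-\alpha^2\ge1-\alpha=\tfrac12H^2(p,P_{\hat R}).$$

This proves the error bound in (a). Since $H^2(p,P_\theta)\le2$, Lemma 2 with (5) and (6) gives $\mathbb EK=O(m+d)$.

### A.3 The Likelihood Bound

Let $\eta=1/(4A)$. We claim that

$$\ln(2-e^{\eta u})\ge\eta(1-e^u)\qquad\text{for }|u|\le A. \tag{7}$$

The two sides agree at $u=0$. The derivative of their difference has the sign of $2e^{-\eta u}-1-e^{-u}$.

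- For $u\le0$, we have $2e^{-\eta u}-1\le e^{-2\eta u}\le e^{-u}$.
- For $0\le u\le A$, we have $2e^{-\eta u}-1\ge1-2\eta u\ge e^{-4\eta u}\ge e^{-u}$. The middle step uses $1-x\ge e^{-2x}$ on $[0,1/2]$.

The difference is thus minimized at zero, which proves (7).

Take $\rho,g$ from Lemma 1 for a minimizer $\theta$ of $L$. Since $\ln(1+\phi_L(u))=\eta u$ and $qe^u=g$, inequality (7) yields

$$G(\rho,R)\ge\eta\Big(\sum pu+Z_R-1-\frac3m\Big).$$

Put $\hat u=\rho-\hat R$ and $\lambda=\gamma/\eta=1/(20m)$. By (3),

$$\mathbb E\Big[\sum p\hat u+(1-\lambda)\hat Z-1\Big]\le\frac{4Ad+3}m+\lambda. \tag{8}$$

If $OPT=\infty$, the error bound is trivial. Otherwise $g\ge P_\theta$ implies

$$\sum p\hat u\ge L(\hat R)-OPT-\ln\hat Z. \tag{9}$$

For every $Z>0$, we have $(1-\lambda)Z-1-\ln Z\ge\ln(1-\lambda)\ge-2\lambda$. Combining this with (8) and (9) gives

$$\mathbb EL(\hat R)-OPT\le\frac{4Ad+4}m.$$

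To count draws, use $\hat u\ge-A$ in (8). Then $\mathbb E\hat Z=O(A+Ad/m)$, so $\mathbb EK=O(A(m+d))$.

On a well-specified instance, $L(\hat R)\ge OPT$. Then (9) gives $\sum p\hat u\ge-\ln\hat Z\ge-\hat Z/2$, and (8) gives $\mathbb EK=O(m+Ad)$.

### A.4 Polynomial-Time Implementation

*Weighted sampling.* Suppose the satisfying assignments $x$ of a circuit have weights $v(x)\in[2^{-s},2^s]$, where $s$ is polynomially bounded and $v$ is computable to any precision in polynomial time. Deterministically compute an integer $\bar v(x)$ between $2^sv(x)$ and $3\cdot2^sv(x)$. Use Theorem 1 to draw a uniform pair $(x,i)$ with $1\le i\le\bar v(x)$. Accept with probability $2^sv(x)/\bar v(x)\ge1/3$, and otherwise repeat.

The acceptance test compares a lazily generated uniform real with increasingly accurate approximations. It is exact and takes expected polynomial time. This implements Step 1, because $W_k\in[2^{-k},2^k]$ is computable from the stored triples. It also implements Step 3, by sampling accepted inputs of the environment together with one extra symbol.

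*Votes.* The function $r\mapsto\frac1M\sum_i\phi(\rho_i(\tau)-r)$ is 1-Lipschitz, nonnegative at $-A$ and nonpositive at $0$. Evaluate it to precision $\gamma/16$ on a dyadic grid of spacing at most $\gamma/16$, and return the first point with the smallest computed absolute value. This is a polynomial-size circuit satisfying (2).

*Iteration cap.* Let $\bar K$ be the bound on $\mathbb EK$ proved above for arbitrary $p$, namely $O(m+d)$ or $O(A(m+d))$. If the algorithm has not finished after $m\bar K$ iterations, stop and return the zero reward. By Markov's inequality, this has probability at most $1/m$.

The zero reward has squared Hellinger loss at most $2$, and $L(0)\le n\ln2$ by (1). Both losses are nonnegative, so the cap adds at most $2/m$ and $n/m$ to the respective expectations. The total expected time is now polynomial. ∎

## B Proof of Theorem 3

*The total weight grows little.* Consider a run of $\mathrm{Play}(z,w)$ and a fixed feasible trajectory $y$. We have $|f_j|\le1$. By (1) and Hoeffding's lemma,

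$$\begin{aligned}
\frac1m\sum_jf_j(\theta_j,y)=S_{J+1}(y)&\le\ln Z_{S_{J+1}}\\
&\le n\ln2+\sum_j\ln\mathbb E_{\tau\sim q_j}e^{f_j(\theta_j,\tau)/m}\\
&\le n+\frac1m\sum_j\mathbb E_{\tau\sim q_j}f_j(\theta_j,\tau)+\frac J{2m^2}.
\end{aligned}$$

Given $S_j$ and $\theta_j$, the trajectories $\tau$ and $\tau_j$ are independent with the same law, and exchanging them negates $f_j$. So the sum in the last line has expectation zero. Using $J=2nm^2$,

$$\mathbb E\,\frac1J\sum_jf_j(\theta_j,y)\le\frac1m.$$

The parameter $\theta_j\sim w$ is independent of $(S_j,\tau_j)$, so $\mathbb Ef_j(\theta_j,y)=\mathbb E\sum_\theta w(\theta)f_j(\theta,y)$. Play does not inspect the demonstration, so we may take $y=y_i$. By $\ln(1+x)\le x$, each training round increases the expected logarithm of the total weight by at most $1/(4m)$. Hence, for every $\theta$,

$$\mathbb E\ln W_{m+1}(\theta)\le b\ln2+\tfrac14\le b. \tag{10}$$

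*A good parameter gains weight.* Fix $\theta$. In round $i$, condition on the earlier rounds, $z_i$ and $S_j$. Abbreviate $p=p_{z_i}$, $g=P_{\theta,z_i}$ and $q=q_j$. Then $(y_i,\tau_j)$ has law $p\otimes q$, and $f_j(\theta,y_i)=t(y_i,\tau_j)$, where

$$t=\frac{g\otimes q-q\otimes g}{g\otimes q+q\otimes g}.$$

Exchanging coordinates and applying Lemma 3 gives

$$\begin{aligned}
2\,\mathbb E\ln\big(1+f_j(\theta,y_i)/4\big)&=\sum(p\otimes q)\ln(1+t/4)+\sum(q\otimes p)\ln(1-t/4)\\
&\ge\tfrac1{10}H^2(g\otimes q,q\otimes g)-8H^2(p,g)\\
&\ge\tfrac1{10}H^2(g,q)-8H^2(p,g).
\end{aligned}$$

The last step holds because marginalization does not increase Hellinger distance.

By concavity, round $i$ adds at least $\frac1J\sum_j\ln(1+f_j(\theta,y_i)/4)$ to $\ln W(\theta)$. Compare this with (10). Averaged over $i$ and $j$,

$$\mathbb EH^2(g,q)\le80\,\mathbb EH^2(p,g)+\frac{20b}m,$$

and so $\mathbb EH^2(p,q)\le162\,\mathbb EH^2(p,g)+40b/m$.

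The task $z_i$ is independent of $w_i$, so the same bound holds for a fresh task. The law $\hat P_z$ is a mixture of the corresponding distributions $q_j$. It is therefore supported on feasible trajectories, and convexity of $H^2$ gives the stated bound.

*Running time.* We have $|S_j|\le J/m$. The value $S_j(\tau)$ is computed by running the recursion simultaneously at $\tau$ and at the stored trajectories. Each step at most doubles the numerical error, so $O(J)$ extra bits of precision suffice. The weights $W_i$ are computed from these values, and all draws are implemented as in Appendix A.4. ∎

## C Proof of Theorem 4

We use Assouad's method. Let $X=\{1,\dots,b\}\times\{\pm1\}$ and $N=\max\{3,\lceil6\sqrt{Q/b}\rceil\}$. For $v\in\{\pm1\}^b$, define

$$R_v(i,s)=-\ln(N+sv_i).$$

The true parameter $v$ is uniform.

- For (a), take $\mu\equiv1$. Then $p(i,s)=(N-sv_i)/(2bN)$, and only demonstrations carry information about $v$.
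- For (b), take $\mu(i,s)=N+sv_i$. Then $p$ is uniform for every $v$, and only trajectory draws carry information.

In both cases $p\ge1/(4b)$.

Let $\nu$ be the conditional law of an informative observation, given the past. Flipping $v_i$ changes it to $\nu'\propto\nu e^f$, where $f$ vanishes outside the pair $\{(i,\pm1)\}$ and $|f|\le\ln\frac{N+1}{N-1}\le3/N\le1$. Thus

$$\mathrm{KL}(\nu\|\nu')=\ln\mathbb E_\nu e^f-\mathbb E_\nu f\le\mathbb E_\nu(e^f-1-f)\le\frac9{N^2}\,\nu(\{(i,\pm1)\}).$$

By the chain rule, the divergences between the transcript under $v$ and under its $b$ neighbors sum to at most $9Q/N^2\le b/4$. Pinsker's inequality bounds the average total variation distance by $1/2$. Any estimate of $v$ therefore makes at least $b/4$ errors in expectation.

Estimate $v_i$ by a sign $s$ that minimizes $\hat R(i,s)$. Suppose this estimate is wrong, so $\hat R(i,v_i)\ge\hat R(i,-v_i)$. Let $a_s=\sqrt{P_{\hat R}(i,s)/p(i,s)}$. Then

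$$a_{v_i}\ge\sqrt{\tfrac{N+1}{N-1}}\;a_{-v_i}\ge(1+1/N)\,a_{-v_i}.$$

At least one of the two values differs from $1$ by at least $1/(3N)$. The pair thus contributes at least $1/(36bN^2)$ to $H^2$. Summing gives

$$\mathbb EH^2(p,P_{\hat R})\ge\frac1{144N^2}=\Omega(\min\{1,b/Q\}).\qquad∎$$

## D Proof of Theorem 5

Consider circuits $F(a,x)$ of description length at most $\ell$, with variables padded so that $a,x\in\{0,1\}^\ell$. Call $a$ a *witness* if $F(a,x)=1$ for all $x$. Deciding whether a witness exists is $\Sigma_2^p$-complete, and one NP query verifies a proposed witness.

If witnesses can be found in randomized polynomial time with an NP oracle and polynomial advice, then $\Sigma_2^p\subseteq \mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. The theorem of Karp and Lipton (1980), relativized to SAT, then collapses the hierarchy to $\Sigma_3^p$. It suffices to show that either learner finds witnesses.

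**Part (a).** Let $\mu=1$ on a special trajectory $\tau_0$ and on all pairs $(a,x)$ with $F(a,x)=0$. Let $\mu=0$ elsewhere. Let $R_\theta$ be zero on $\tau_0$ and on pairs with $a=\theta$, and $-\infty$ elsewhere.

If $\theta$ is a witness, then $P_\theta$ is the point mass $p$ at $\tau_0$. Otherwise $P_\theta(\tau_0)\le1/2$, so $H^2(p,P_\theta)\ge2-\sqrt2>1/2$. Whenever a witness exists, copies of $\tau_0$ are therefore correctly distributed demonstrations for a well-specified instance, and a successful learner returns a witness.

**Part (b).** Take circuits $F_1,\dots,F_k$ that have witnesses, and let $\theta_j^*$ be the lexicographically first witness of $F_j$. The trajectories are $\tau_0$ and the pairs $(j,a)$, with

$$\mu(\tau_0)=1,\qquad\mu(j,a)=1+2^{n/2}\,|\{x:F_j(a,x)=0\}|.$$

An environment realizes these counts using two type bits, the fields $j,a,x$, and $n/2$ padding bits, with unused bits forced to zero. This fits in $n\ge5\ell$ bits for large $\ell$.

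For $\theta=(\theta_1,\dots,\theta_k)$, set $R_\theta(\tau_0)=\ln(4m-k)$ and $R_\theta(j,\theta_j)=0$. Set all other rewards to $-\infty$. We may take $B=2n$ for large $\ell$. The demonstrator $p=P_{\theta^*}$ gives probability $1/(4m)$ to each $(j,\theta_j^*)$.

*Small excess loss solves most circuits.* The output circuit $\hat R$ takes binary rational values or $-\infty$. Binary search with the NP oracle finds the first maximizer $a_j$ of $\hat R(j,\cdot)$. If $a_j$ is not a witness, then

$$P_{\hat R}(j,\theta_j^*)\le\frac{P_{\hat R}(j,a_j)}{\mu(j,a_j)}\le2^{-n/2}.$$

Since the instance is well specified,

$$L(\hat R)-OPT=\sum_\tau\Big[p\ln\frac p{P_{\hat R}}-p+P_{\hat R}\Big],$$

and every summand is nonnegative. For large $\ell$, each index $j$ for which $a_j$ is not a witness contributes at least

$$\frac1{4m}\Big(\frac n2\ln2-\ln(4m)-1\Big)\ge\frac n{16m}.$$

The assumed bound equals $nk/(64m)$, so at most $k/4$ indices fail in expectation. Any given index appears in the demonstrations with probability at most $1/4$. Hence, for a uniform $j$, with probability at least $1/2$ the learner yields a witness for $F_j$ *and* no demonstration has index $j$.

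*Replacing demonstrations by advice.* Let $U$ be any nonempty set of circuits that have witnesses. Draw $F_1,\dots,F_k$ independently and uniformly from $U$. Form an advice string from:

- the uniform index $j$;
- the other $k-1$ circuits and their first witnesses;
- the type of each demonstration, which is either $\tau_0$ or an index;
- the learner's random bits.

The law of the types does not depend on the circuits, so the advice is independent of $F_j$. When no demonstration has index $j$, the advice and $F_j$ suffice to run the learner and compute $a_j$.

By averaging, one fixed advice string finds witnesses for at least half of $U$. Remove the solved circuits and repeat. There are fewer than $2^{\ell+1}$ circuits, so at most $\ell+1$ advice strings cover all that have witnesses. Trying each string and verifying the result gives $\Sigma_2^p\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. ∎
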